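\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\ldim}{\mathsf{Ldim}}
\newcommand{\eldim}{\mathsf{effLdim}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title{Short Proofs for Effective Littlestone Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Delle Rose, Kozachinskiy and Steifer (ALT'25) showed that a class of effective Littlestone dimension 2 can fail to have a computable online learner with a finite mistake bound, even a partial one. We give a short elementary proof. Each learner is asked to label its own elapsed running time and is then contradicted. The bound on the dimension amounts to the fact that two functions cannot cover four leaves. A variant of the class has ordinary Littlestone dimension 1 and consists of finitely supported functions. We also give a short proof of their theorem that a class of finite effective Littlestone dimension contains only computable functions.
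\end{abstract}

\section{Introduction}

In online learning, a learner predicts the values of an unknown function from a known class, one point at a time. Littlestone~\cite{littlestone} proved that the best possible mistake bound equals a combinatorial parameter of the class, which now bears his name. His learner need not be computable. Indeed, Hasrati and Ben-David~\cite{hasrati} found a class of finite Littlestone dimension on which no computable learner has a finite mistake bound.

Does it help if the bound on the dimension is itself certified by an algorithm? For improper PAC learning and the VC dimension it does, by a result of Delle Rose, Kozachinskiy, Rojas and Steifer~\cite{witness}. Delle Rose, Kozachinskiy and Steifer~\cite{dks} defined the corresponding \emph{effective Littlestone dimension}. Their main theorem says that for online learning the answer is negative, already in dimension 2.

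Their proof describes the class through its complement. It enumerates forbidden patterns in stages, maintaining an invariant that ties whole intervals of values together. It then weakens all the patterns so that the constructions for different learners can coexist. Finally, it bounds the ordinary dimension by Littlestone's theorem and makes this bound effective by compactness of the Cantor space. We know of no other proof in the literature.

We observe that the complement never has to be described. The certifying algorithm looks at just one finite tree. If numbers encode running times, then this tree tells it for how long to simulate the learner. This note contains the following.
\begin{itemize}
\item We reprove the separation of~\cite{dks} directly from the definitions (Theorem~\ref{thm_main}). The class has one explicitly defined function per learner, plus four fixed functions. The proof needs no forbidden patterns, no compactness and no mistake-bound theorem.
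\item We show that a variant of the class has ordinary Littlestone dimension 1 and consists of functions with finite, pairwise disjoint supports (Proposition~\ref{prop_one}).
\item We reprove the other principal result of~\cite{dks}, that finite effective Littlestone dimension forces all functions in the class to be computable (Theorem~\ref{thm_comp}). The original proof goes by induction on the effective dimension and invokes the consistent-oracle learner of~\cite{oracle}. Ours needs neither.
\end{itemize}
The proof of Theorem~\ref{thm_main} does not depend on the other two items.

Several ideas are inherited from~\cite{dks}: each learner gets its own block of the domain, it is contradicted there on points that move further out the longer it computes, and only one bit per block is undecided at any time. A diagonalization that leaves at most one value undecided appears much earlier, in the work of Case and Smith~\cite{case} on inductive inference with anomalies. Kaloci\'nski and Steifer~\cite{universal} use a class with one diagonal function per \emph{total} learner. Their class does have a partial computable learner.

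\section{Preliminaries}

We use the notions of~\cite{dks}, with $\N=\{1,2,\ldots\}$. A \emph{class} is a set $H$ of functions $\N\to\{0,1\}$. The \emph{support} of a function is the set where it equals 1. A \emph{sample} is a finite sequence of pairs $(x,y)\in\N\times\{0,1\}$. It is \emph{consistent} with $f$ if $f(x)=y$ for each of its pairs, and \emph{$H$-realizable} if it is consistent with some $f\in H$.

A \emph{learner} is a partial function $L$ that maps a sample $S$ and a number $x$ to a bit $L(S,x)$. It makes a \emph{mistake} at a pair $(x,y)$ of a sample if $L(S,x)\neq y$, where $S$ is the part of the sample before this pair. We call $L$ an \emph{online learner for $H$ with at most $d$ mistakes} if, for every $H$-realizable $S$, all values $L(S,x)$ are defined and $L$ makes at most $d$ mistakes on $S$.

Let $L_1,L_2,\ldots$ be a standard enumeration of Turing machines. We view them as learners, reading any output other than 0 as 1. Every partial computable learner is computed by infinitely many of them. By convention, every computation takes at least one step.

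A \emph{Littlestone tree} is a complete binary tree with a number at each inner node, whose two outgoing edges are marked 0 and 1. We identify a leaf with the sample of pairs (number, mark) read along the path to it. Every function is consistent with exactly one leaf, and this leaf depends only on its values at the numbers in the tree. A class $H$ \emph{shatters} a tree if all its leaves are $H$-realizable. The \emph{Littlestone dimension} $\ldim(H)$ is the largest depth of a shattered tree.

A \emph{depth-$k$ witness} for $H$ is an algorithm that halts on every Littlestone tree of depth $k$ and returns a leaf that is not $H$-realizable. The \emph{effective Littlestone dimension} $\eldim(H)$ is the least $d\ge0$ such that $H$ has a depth-$(d+1)$ witness. A shattered tree rules out witnesses of its own depth and of all smaller depths, so $\ldim(H)\le\eldim(H)$.

\section{Effective dimension 2 vs.~computable learners}

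\begin{thm}[\cite{dks}]
\label{thm_main}
There is a class $H$ with $\eldim(H)=2$ such that, for every $d$, no partial computable learner is an online learner for $H$ with at most $d$ mistakes.
\end{thm}

\begin{proof}
Every number has a unique representation $\pair{e}{t}=2^t(2e+1)$ with $e,t\ge0$. Call $e$ its \emph{block} and $t$ its \emph{time}.

\medskip
\emph{The class.} For each $e\ge1$ we play a game against $L_e$. Start with $t_0=0$ and the empty sample $S_0$. In round $n=0,1,\ldots$, set
\begin{align*}
x_n&=\pair{e}{t_n}, & S_{n+1}&=S_n\,(x_n,y_n),\\
y_n&=1-L_e(S_n,x_n), & t_{n+1}&=t_n+\text{the running time of $L_e$ on $(S_n,x_n)$}.
\end{align*}
If $L_e(S_n,x_n)$ does not halt, then $y_n$ is undefined and there are no further rounds. The times $t_n$ strictly increase, so the numbers $x_n$ are distinct. Let $f_e$ be the function with support $\{x_n : y_n\text{ is defined and equals }1\}$, which lies in block $e$. The class $H$ consists of $f_1,f_2,\ldots$ and the four functions whose support is a subset of $\{1,2\}$. Note that 1 and 2 lie in block 0.

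\medskip
\emph{No learner succeeds.} Every sample $S_n$ in the game against $L_e$ is consistent with $f_e$, and so is $H$-realizable. If some round $n$ never ends, then $L_e(S_n,x_n)$ is undefined although $S_n$ is realizable. Otherwise, $L_e$ makes $n$ mistakes on $S_n$ for every $n$.

\medskip
\emph{The dimension is 2.} The four extra functions shatter the depth-2 tree with 1 at the root and 2 at both its children. Hence $\eldim(H)\ge2$, and it remains to give a depth-3 witness.

Let $T$ be a tree of depth 3 with $r$ at the root. It is enough to compute two \emph{candidate} functions such that every $h\in H$ with $h(r)=1$ agrees with one of them on the numbers in $T$. Indeed, there are four leaves below the 1-edge of the root, and each candidate is consistent with at most one of them. We return one of these leaves that is consistent with neither candidate. It is not $H$-realizable.

If $r$ is in block 0, then at most two functions in $H$ equal 1 at $r$. They are among the four extra functions, and serve as the candidates.

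If $r$ is in a block $e\ge1$, then only $f_e$ can equal 1 at $r$. Let $N$ be the largest time of a number in $T$. Simulate the game against $L_e$, allowing $L_e$ a total of $N$ steps. This gives the last round $n$ with $t_n\le N$, together with $S_n$ and $x_n$. The numbers asked in later rounds, if any, have time greater than $N$ and do not occur in $T$. So, on the numbers in $T$, the support of $f_e$ coincides either with
\[
U=\{x_i : i<n,\ y_i=1\}\qquad\text{or with}\qquad U\cup\{x_n\}.
\]
The indicator functions of these two finite sets are the candidates.
\end{proof}

The number $\pair{e}{t}$ has more than $t$ binary digits, so $N$ is less than the length of the description of $T$. With the usual encoding of machines, the witness above therefore runs in polynomial time.

\section{Separation in Littlestone dimension 1}

The four extra functions only served to make the inequality $\eldim(H)\ge2$ immediate. With one more argument we can drop them and obtain a stronger statement.

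\begin{prop}
\label{prop_one}
The class in Theorem~\ref{thm_main} can be chosen to have Littlestone dimension 1 and to consist of functions with finite, pairwise disjoint supports.
\end{prop}

\begin{proof}
Stop the game against $L_e$ after $e$ rounds, define $f_e$ from this shorter game, and let $F=\{f_1,f_2,\ldots\}$. The supports are finite and pairwise disjoint. Given a partial computable learner and a bound $d$, choose an index $e>d$ for this learner. Then it is either undefined on some $(S_n,x_n)$ with $S_n$ realizable, or it makes $e>d$ mistakes on the realizable sample $S_e$. The depth-3 witness works as before. In the one new case, where the game finishes within $N$ steps, it knows $f_e$ completely.

An index of the constant-1 learner puts the zero function into $F$. For an index $i$ of the constant-0 learner, we have $f_i(\pair{i}{0})=1$. Thus $\ldim(F)\ge1$. No tree of depth 2 is shattered, since at most one function in $F$ equals 1 at its root. So $\ldim(F)=1$.

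It remains to rule out a depth-2 witness $A$. Given one, we build a computable online learner for $F$ with at most one mistake, which we have shown to be impossible. Fix two indices of the constant-0 learner. On input $(S,x)$, predict 0 if $S$ has no label 1. Otherwise, let $(r,1)$ be the first pair of $S$ with label 1, and let $i$ be one of the two fixed indices that differs from the block of $r$. Run $A$ on the tree with $r$ at the root, $\pair{i}{0}$ at its 0-child and $x$ at its 1-child. The two leaves below the 0-edge are realized by the zero function and by $f_i$. Hence $A$ returns a leaf $(r,1)(x,b)$, and we predict $1-b$. On a realizable sample this prediction is correct, so the only mistake is at the first label 1.
\end{proof}

\section{Effective dimension and computability of hypotheses}

The next proof adapts two standard arguments, both given in full. The first shows that isolated points of effectively closed sets are computable. The second underlies the definability of types in stability theory~\cite{shelah}; see also~\cite{benyaacov}.

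\begin{thm}[\cite{dks}]
\label{thm_comp}
If $\eldim(H)$ is finite, then every $f\in H$ is computable.
\end{thm}

\begin{proof}
Let $A$ be a depth-$(d+1)$ witness for $H$. Let $P\supseteq H$ consist of all functions that are consistent with no leaf returned by $A$. Then $P$ shatters no tree of depth $d+1$.

We first show that every $P$-realizable sample $S$ is consistent with a \emph{computable} $g\in P$. Some extension $S'$ of $S$ is consistent with exactly one $g\in P$. Otherwise, every realizable extension could be continued by both $(x,0)$ and $(x,1)$ for some $x$, and repeating this would give shattered trees of all depths. To compute $g(x)$, search for a bit $b$ and finitely many outputs of $A$ such that every function consistent with $S'(x,b)$ is consistent with one of these outputs. This condition involves finitely many numbers, so it can be checked. It never holds for $b=g(x)$, because $g\in P$. For $b=1-g(x)$, the sample $S'(x,b)$ is not $P$-realizable, so suitable outputs exist by compactness of $\{0,1\}^\N$. Thus the search ends, and $g(x)=1-b$.

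Now suppose that $f\in P$ is not computable. For $n=1,2,\ldots$, we choose a computable $g_n\in P$ and numbers $a_n,b_n$. By the previous paragraph, we can take $g_n$ that agrees with $f$ at $a_j$ and $b_j$ for all $j<n$. The value $f(x)$ is not determined by the tuple $(g_1(x),\ldots,g_n(x))$, or else a finite table would compute $f$ from $g_1,\ldots,g_n$. So there are $a_n,b_n$ with the same tuple but with $f(a_n)=0$ and $f(b_n)=1$. As a result,
\[
g_i(a_n)=g_i(b_n)\quad\text{for } i\le n,
\qquad\qquad
g_i(a_n)=0,\ \ g_i(b_n)=1\quad\text{for } i>n.
\]

We claim that for every set $I$ of $3^k$ indices, the class $\{g_i: i\in I\}$ shatters a tree of depth $k$. For $k=d+1$ this is the desired contradiction. The case $k=0$ is trivial. Let $|I|=3^{k+1}$, and let $n$ be the $(2\cdot3^k)$-th smallest element of $I$. Among the indices $i\le n$ in $I$, some $3^k$ share the same value $c=g_i(a_n)=g_i(b_n)$. Put $x=b_n$ if $c=0$, and $x=a_n$ if $c=1$. These $3^k$ indices have $g_i(x)=c$, while the $3^k$ indices $i>n$ in $I$ have $g_i(x)=1-c$. By induction, each of the two groups shatters a tree of depth $k$. Joining these trees under a root labeled $x$ gives a shattered tree of depth $k+1$.
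\end{proof}

\begin{thebibliography}{9}

\bibitem{benyaacov}
I.~Ben Yaacov.
Model theoretic stability and definability of types, after A.~Grothendieck.
\emph{Bulletin of Symbolic Logic} 20, 2014. arXiv:1306.5852.

\bibitem{case}
J.~Case and C.~Smith.
Comparison of identification criteria for machine inductive inference.
\emph{Theoretical Computer Science} 25:193--220, 1983.

\bibitem{witness}
V.~Delle Rose, A.~Kozachinskiy, C.~Rojas and T.~Steifer.
Find a witness or shatter: the landscape of computable PAC learning.
\emph{COLT 2023}, PMLR 195.

\bibitem{dks}
V.~Delle Rose, A.~Kozachinskiy and T.~Steifer.
Effective Littlestone dimension.
\emph{ALT 2025}, PMLR 272:405--417. arXiv:2411.15109.

\bibitem{hasrati}
N.~Hasrati and S.~Ben-David.
On computable online learning.
\emph{ALT 2023}. arXiv:2302.04357.

\bibitem{universal}
D.~Kaloci\'nski and T.~Steifer.
Computable universal online learning.
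\emph{NeurIPS 2025}. arXiv:2510.18352.

\bibitem{oracle}
A.~Kozachinskiy and T.~Steifer.
Simple online learning with consistent oracle.
\emph{COLT 2024}, PMLR 247:3241--3256.

\bibitem{littlestone}
N.~Littlestone.
Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm.
\emph{Machine Learning} 2:285--318, 1988.

\bibitem{shelah}
S.~Shelah.
\emph{Classification Theory and the Number of Non-Isomorphic Models}.
Second edition, North-Holland, 1990.

\end{thebibliography}

\end{document}
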